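\documentclass[a4paper, 12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\begin{document}

\title{Matrix concavity of the inverse Fisher information and Costa's EPI up to order five for log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.} Let $X$ have a log-concave density in $\R^n$, and let $Z_t$ be an independent Gaussian noise of covariance $t\,\Id$. Toscani showed that the reciprocal $1/I$ of the Fisher information of $X+Z_t$ is concave in $t$, and that the first three derivatives of the entropy power alternate in sign. Under the same hypothesis, and in every dimension, we prove that the inverse of the Fisher information matrix is matrix concave in the full covariance of the noise, and that the derivatives of the entropy power alternate in sign up to order five. We also show that the third derivative of $1/I$ is nonnegative for all log-concave densities on the line. Log-concave examples show that this third derivative can be negative in every sufficiently high dimension, and that the fourth derivative can be positive in every dimension $n\ge2$.
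}
\end{center}

\medskip

\section{Introduction}

For a random vector $X$ in $\R^n$ with a smooth positive density $f$, the entropy power is
\[
N(X)=\frac1{2\pi e}\exp\Big(-\frac2n\int_{\R^n}f\log f\,dx\Big),
\]
while the Fisher information matrix and the Fisher information are
\[
\bI(X)=\int_{\R^n}\frac{\nabla f\,\nabla f^{T}}{f}\,dx,\qquad I(X)=\tr\bI(X).
\]
We write $Z_\Sigma$ for a centered Gaussian vector of covariance $\Sigma$, independent of $X$, and $Z_t$ when $\Sigma=t\,\Id$. Costa's entropy power inequality (EPI) \cite{Cos,Vil} says that $N(X+Z_t)$ is concave in $t$. Toscani \cite{Tos} found a counterpart for Fisher information: if $X$ is log-concave, then
\begin{equation}\label{tos}
\frac{d^2}{dt^2}\,\frac1{I(X+Z_t)}\le0 .
\end{equation}
He deduced, again for log-concave $X$, the case $k=3$ of
\begin{equation}\label{EP}
(-1)^{k-1}\frac{d^k}{dt^k}N(X+Z_t)\ge0 .
\end{equation}

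The assertion that \eqref{EP} holds for all $k$ became known as the entropy power conjecture \cite{Led2}. By a theorem of Wang \cite{Wan1} it implies McKean's conjecture that Gaussians are extremal for the derivatives of the entropy \cite{McK}. This in turn implies the completely monotone conjecture of Cheng and Geng \cite{CG}, according to which the derivatives of the entropy alternate in sign.

Later progress has concerned the two weaker conjectures. For log-concave densities, Zhang, Anantharam and Geng \cite{ZAG} reached order five on the line, and Guo, Yuan and Gao \cite{GYG} treated orders three and four in some low dimensions. Wang \cite{Wan2} proved the completely monotone inequalities up to order five in every dimension. Gu and Sellke \cite{GS} then showed that these inequalities fail at order five for general measures, and at some higher order for log-concave ones. Explicit log-concave examples at large orders are given in \cite{ZFGW2}. Log-convexity of $I(X+Z_t)$, which is weaker than \eqref{tos}, holds without log-concavity on the line \cite{LNW}, but not in the plane \cite{ZFGW1}. To our knowledge, for the class of log-concave densities, neither \eqref{EP} with $k\ge4$ nor a higher-order version of \eqref{tos} has been established, even for $n=1$.

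We strengthen both of Toscani's results. Throughout, $X$ has a log-concave density. First, in every dimension, the map
\begin{equation}\label{mat}
\Sigma\longmapsto \bI(X+Z_\Sigma)^{-1}
\end{equation}
is concave on the cone of positive definite matrices, for the order $\preceq$ of quadratic forms (Theorem \ref{t1}). This covers segments along which the noise grows in some directions and decreases in others. Inequality \eqref{tos} is a scalar consequence on the ray $\Sigma=t\,\Id$. The closest multivariate results we know are those of Payar\'o and Palomar \cite{PP}, which concern the entropy and the entropy power.

Second, on the line, \eqref{tos} continues to the next order:
\begin{equation}\label{third}
\frac{d^3}{dt^3}\,\frac1{I(X+Z_t)}\ge0 .
\end{equation}
In $\R^n$ the same holds if the coordinates of $X$ are independent, or if the Hessian of $-\log f$ lies between $\kappa\,\Id$ and $8\kappa\,\Id$ for some $\kappa>0$ (Theorem \ref{t2}). Some restriction is necessary, because \eqref{third} fails for suitable log-concave densities in all large dimensions. At the fourth derivative the alternation of signs fails for every $n\ge2$ (Theorem \ref{t5}).

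Third, \eqref{EP} holds for $k=4$ and $k=5$, for every log-concave density in every dimension (Theorem \ref{t3}). Thus the strongest of the three conjectures is valid in the whole range where \cite{Wan2} establishes the weakest. In view of the counterexamples just mentioned, this cannot be derived from higher-order analogues of \eqref{tos}, and we argue directly.

The positive results are obtained by integrating by parts and completing squares, as in \cite{Vil,CG,ZAG,GYG}. In $\R^n$ our squares are built from the diffusion operator associated with the density, and their coefficients do not depend on $n$. All identities can be checked by hand.

Section \ref{s2} treats the map \eqref{mat}, and Section \ref{s3} collects formulas for the derivatives of Fisher information. These are applied to \eqref{third} in Section \ref{s4} and to \eqref{EP} in Section \ref{s5}. Section \ref{s6} contains a sharp dimension-free inequality and the counterexamples.

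\section{The concavity property in matrix form}\label{s2}

Let $\Sigma$ be positive definite, and let $e^{-V}$ be the density of $X+Z_\Sigma$. We denote integration against $e^{-V}$ by $\E$, and put $H=\nabla^2V$. Repeated indices are summed. Convolution preserves log-concavity \cite{Pre}, so $H\succeq0$.

Consider the conditional law of $\Sigma^{-1}X$ given $X+Z_\Sigma=x$. It is log-concave, its covariance is $\Sigma^{-1}-H(x)\preceq\Sigma^{-1}$, and its cumulant of order $k\ge3$ is $-\nabla^kV(x)$. The central moments of a log-concave law are bounded in terms of its covariance \cite{Bor}. Hence all derivatives of $V$ of order at least two are bounded, and $\nabla V$ grows at most linearly. Moreover $e^{-V}$ decays exponentially. These bounds are locally uniform in $\Sigma$, and they justify the differentiations and integrations by parts below.

Fix a symmetric matrix $A$, of any signature, and let the covariance of the noise be $\Sigma+tA$. The heat equation reads
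\[
\partial_tV=\tfrac12A_{ij}\partial_{ij}V-\tfrac12\nabla V\cdot A\nabla V .
\]
Introduce the operators
\[
L=A_{ij}\partial_{ij}-A\nabla V\cdot\nabla,\qquad
D=-\partial_t+\tfrac12A_{ij}\partial_{ij}-A\nabla V\cdot\nabla .
\]
Integration by parts gives
\begin{equation}\label{ibp}
\E[u\,Lw]=-\E[\nabla u\cdot A\nabla w],\qquad -\frac d{dt}\E u=\E[Du-Lu]=\E[Du],
\end{equation}
and direct differentiation gives $D\nabla V=0$ together with
\begin{equation}\label{rules}
\begin{gathered}
D(uw)=u\,Dw+w\,Du+\nabla u\cdot A\nabla w,\\
D\nabla u=\nabla Du+HA\nabla u,\qquad L\nabla u=\nabla Lu+HA\nabla u .
\end{gathered}
\end{equation}
In particular $DH=HAH$. From \eqref{ibp} and \eqref{rules} we also get Bochner's formula (cf.\ \cite{BGL}), which does not require $A$ to be positive:
\begin{equation}\label{boch}
\E(Lu)^2=-\E[\nabla u\cdot A\nabla Lu]
=\E\big[\tr(A\nabla^2u\,A\nabla^2u)+\nabla u\cdot AHA\nabla u\big].
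\end{equation}

The Fisher information matrix $\bI=\E[\nabla V\nabla V^T]=\E H$ is positive definite. Its derivatives in $t$ are
\[
\bI'=-\bJ,\quad\text{where } \bJ=\E[HAH],\qquad
\bI''=\E\big[2HAHAH+A_{kl}\,\partial_kH\,A\,\partial_lH\big].
\]
Fix $\xi\in\R^n$ and take $u=\xi\cdot\nabla V$, so that $\nabla u=H\xi$. The last term in $\bI''$ contributes $\E\tr(A\nabla^2u\,A\nabla^2u)$ to $\xi\cdot\bI''\xi$. This integrand has no sign when $A$ is indefinite, but \eqref{boch} yields
\[
\xi\cdot\bI''\xi=\E(Lu)^2+\E[\xi\cdot HAHAH\xi].
\]
Now let $\zeta=\bI^{-1}\bJ\xi$. Since $\E[Lu\;\zeta\cdot\nabla V]=-\zeta\cdot\bJ\xi$ by \eqref{ibp}, we have
\begin{align*}
\E(Lu+\zeta\cdot\nabla V)^2&=\E(Lu)^2-\xi\cdot\bJ\bI^{-1}\bJ\xi,\\
\E\big|H^{1/2}(AH\xi-\zeta)\big|^2&=\E[\xi\cdot HAHAH\xi]-\xi\cdot\bJ\bI^{-1}\bJ\xi .
\end{align*}
Adding these identities shows that $\bI''\succeq2\bJ\bI^{-1}\bJ$. Therefore
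\[
(\bI^{-1})''=-\bI^{-1}\big(\bI''-2\bJ\bI^{-1}\bJ\big)\bI^{-1}\preceq0 .
\]
Concavity is preserved when we compose with an increasing concave function of a positive definite matrix $M$. Two such functions are $(\det M)^{1/n}$ and
\[
\frac1{\tr M^{-1}}=\min_{\tr B=1}\tr(BMB^T).
\]
This gives our first result.

\begin{thm}\label{t1}
Let $X$ have a log-concave density in $\R^n$, $n\ge1$. Let $\Sigma_0,\Sigma_1$ be positive definite, $0\le s\le1$, and $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$. Then
\[
\bI(X+Z_{\Sigma_s})^{-1}\succeq(1-s)\,\bI(X+Z_{\Sigma_0})^{-1}+s\,\bI(X+Z_{\Sigma_1})^{-1}.
\]
In particular, $1/I(X+Z_\Sigma)$ and $(\det\bI(X+Z_\Sigma))^{-1/n}$ are concave functions of the positive definite matrix $\Sigma$.
\end{thm}

\section{Higher derivatives of Fisher information}\label{s3}

From now on $A=\Id$, the density of $X+Z_t$ is $e^{-V}$, and
\[
F_k=(-1)^k\frac{d^k}{dt^k}I(X+Z_t).
\]
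The quantities $F_1$ and $F_2$ are called $J$ and $K$ in \cite{Tos}. Formulas for the $F_k$ are provided by Ledoux's calculus of iterated gradients \cite{Led1,Led2}, and in a different form by \cite{Wan2}. We derive those we need.

Let $T=\nabla^3V$, $Q=\nabla^4V$ and $R=\nabla^5V$. For tensor fields of the same order, $\langle\cdot,\cdot\rangle$ is the expectation of the full contraction, and $\|\cdot\|$ is the associated norm. Set
\begin{gather*}
m_k=\E\tr H^k,\qquad T_0=\|T\|^2,\qquad Q_0=\|Q\|^2,\qquad R_0=\|R\|^2,\\
T_1=\E[H_{ia}T_{ijk}T_{ajk}],\qquad T_2=\E[(H^2)_{ia}T_{ijk}T_{ajk}],\qquad
T_{11}=\E[H_{ia}H_{jb}T_{ijk}T_{abk}],\\
Q_1=\E[H_{ia}Q_{ijkl}Q_{ajkl}],\qquad S=\E[Q_{ijkl}T_{ija}T_{kla}].
\end{gather*}
Since $H\succeq0$, all of these are nonnegative, except possibly $S$. Let $\Lambda$ be the sum of the actions of $H$ on the indices of a tensor, so that
\[
(\Lambda T)_{ijk}=H_{ia}T_{ajk}+H_{ja}T_{iak}+H_{ka}T_{ija}.
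\]
Starting from $DH=H^2$, the commutation rule in \eqref{rules} gives
\[
DT=\Lambda T,\qquad
DQ_{ijkl}=(\Lambda Q)_{ijkl}+T_{ila}T_{ajk}+T_{jla}T_{aik}+T_{kla}T_{aij}.
\]
Denote $-d/dt$ by a dot. By \eqref{ibp} and the product rule in \eqref{rules},
\begin{gather*}
\dot m_1=m_2,\qquad \dot m_2=2m_3+T_0,\qquad \dot m_3=3m_4+3T_1,\qquad \dot m_4=4m_5+4T_2+2T_{11},\\
\dot T_0=6T_1+Q_0,\qquad \dot T_1=3T_2+4T_{11}+Q_1+2S,\qquad \dot Q_0=8Q_1+6S+R_0 .
\end{gather*}
It follows that
\begin{equation}\label{F}
\begin{gathered}
F_0=m_1,\qquad F_1=m_2,\qquad F_2=2m_3+T_0,\qquad F_3=6m_4+12T_1+Q_0,\\
F_4=24m_5+60T_2+60T_{11}+20Q_1+30S+R_0 .
\end{gathered}
\end{equation}

Our squares will involve the tensors
\[
P=-LH,\qquad W=-LT,
\]
where $L$ acts on each entry. Applying \eqref{ibp} and \eqref{boch} entry by entry, we find
\begin{equation}\label{PW}
\begin{gathered}
\|P\|^2=Q_0+T_1,\qquad \langle P,\Id\rangle=0,\qquad\langle P,H\rangle=T_0,\qquad\langle P,H^2\rangle=2T_1,\\
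\|W\|^2=R_0+Q_1,\qquad\langle W,T\rangle=Q_0,\qquad\langle W,\Lambda T\rangle=3(Q_1+S).
\end{gathered}
\end{equation}
The symmetry of $T$ gives
\begin{equation}\label{Lam}
\langle T,\Lambda T\rangle=3T_1,\qquad\|\Lambda T\|^2=3T_2+6T_{11}.
\end{equation}
Finally, $\partial_kP_{ai}=W_{aik}+H_{kl}T_{ail}$ by \eqref{rules}, and so
\begin{equation}\label{PHP}
\begin{aligned}
\E\tr(PHP)&=\E\big[T_{ijk}\,\partial_k(H_{ja}P_{ai})\big]\\
&=\E[T_{ijk}T_{ajk}P_{ai}]+\E[H_{ja}T_{ijk}W_{aik}]+T_{11}\\
&=2S+(Q_1+S)+T_{11}.
\end{aligned}
\end{equation}

\section{The third derivative of the reciprocal of Fisher information}\label{s4}

For $c\in\R$, define
\[
\Psi_c=F_3-6cF_2+6c^2F_1=Q_0+12T_1-6cT_0+6\,\E\tr\big[H^2(c\,\Id-H)^2\big].
\]
Three differentiations give
\begin{equation}\label{psi}
\frac{d^3}{dt^3}\,\frac1{I(X+Z_t)}=\frac{\Psi_c}{F_0^2}\qquad\text{with } c=\frac{F_1}{F_0}.
\end{equation}

Let $n=1$. We show that $\Psi_c\ge0$ for every $c$. In this computation primes denote derivatives in $x$. Write $p=V'$, $h=V''$, and
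\[
z=h'',\qquad w=ph',\qquad y=\frac{h'^2}{h},\qquad k=h(c-h),\qquad q=p^2(c-h).
\]
The function $h$ is real analytic, nonnegative, and not identically zero. Its zeros therefore have even order, and $y$ extends analytically across them. Moreover $y\le2\sup|h''|$, because
\[
0\le h(x+s)\le h(x)+sh'(x)+\tfrac12s^2\sup|h''|\qquad\text{for all } s .
\]
The quotient $y$ lets us exploit the sign of $h$, in the way familiar from estimates for square roots of nonnegative functions \cite{McK,LV}. With this notation,
\[
\Psi_c=\E\psi,\qquad \psi=z^2+6hh'^2-6ky+6k^2 .
\]
We have $\E[u'-pu]=0$ for each of the functions $u=kh'$, $ph'^2$, $h'y$ and $p^3(c-h)^2$. Thus the following four expressions have mean zero:
\begin{align*}
e_1&=ky-hh'^2+kz-kw, & e_2&=hh'^2+2wz-w^2,\\
e_3&=3zy-y^2-wy, & e_4&=3kq-2qw-q^2 .
\end{align*}
We claim that, at every point,
\begin{equation}\label{sos}
\begin{aligned}
\psi+4e_1-\frac{e_2+e_3}3-\frac29e_4
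={}&\Big(z+2k-\frac w3-\frac y2\Big)^2+\frac{y^2}{12}+\frac29(w+q-3k)^2\\
&+\frac23\,h\big(p(c-h)-h'\big)^2+hh'^2 .
\end{aligned}
\end{equation}
Indeed, $h(p(c-h)-h')^2=kq-2kw+hh'^2$, and both sides of \eqref{sos} expand to
\begin{multline*}
z^2+6k^2+\tfrac13w^2+\tfrac13y^2+\tfrac29q^2+\tfrac53hh'^2+4kz-\tfrac23wz-zy\\
-4kw-2ky+\tfrac13wy-\tfrac23kq+\tfrac49qw .
\end{multline*}
Hence $\Psi_c\ge\E[hh'^2]\ge0$. If $\Psi_c=0$, then $h$ is constant, so $X+Z_t$ is Gaussian and so is $X$. Conversely, $1/I(X+Z_t)$ is affine in $t$ when $X$ is a Gaussian variable.

For fixed $c$, the quantity $\Psi_c$ is additive over independent coordinates. It is therefore nonnegative for all products of log-concave densities on the line. The choice $c=F_2/(2F_1)$ then gives
\begin{equation}\label{32}
F_1F_3\ge\tfrac32F_2^2,
\end{equation}
which says that $F_1^{-1/2}$ is concave in $t$.

Now let $n$ be arbitrary, and suppose that $X$ has a $C^2$ density $f>0$ with
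\begin{equation}\label{cond}
\kappa\,\Id\preceq-\nabla^2\log f\preceq8\kappa\,\Id\qquad\text{for some }\kappa>0 .
\end{equation}
By the Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities, the conditional covariance of $X$ given $X+Z_t$ lies between $(8\kappa+1/t)^{-1}\Id$ and $(\kappa+1/t)^{-1}\Id$. This covariance equals $t\,\Id-t^2H$. Hence the eigenvalues of $H$ lie between $\kappa/(1+\kappa t)$ and $8\kappa/(1+8\kappa t)$, and so does $c=m_2/m_1$. In particular $8H\succeq c\,\Id$. By \eqref{PW},
\begin{align*}
\Psi_c={}&\big\|P+\tfrac35(H-c\,\Id)(4H-c\,\Id)\big\|^2+\tfrac75T_1\\
&+\E\tr\Big[(H-c\,\Id)^2\big(6H^2-\tfrac9{25}(4H-c\,\Id)^2\big)\Big].
\end{align*}
The last term is nonnegative, since $|4\lambda-c|\le4\lambda$ for $\lambda\ge c/8$, and $144/25<6$. In view of \eqref{psi}, we have established the following.

\begin{thm}\label{t2}
Let $X$ have a log-concave density in $\R^n$. Assume that $n=1$, or that the coordinates of $X$ are independent, or that \eqref{cond} holds. Then, for all $t>0$,
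\[
\frac{d^3}{dt^3}\,\frac1{I(X+Z_t)}\ge0 .
\]
For $n=1$, equality holds if and only if $X$ is Gaussian. In the first two cases, $F_1^{-1/2}$ is also concave in $t$.
\end{thm}

\section{Costa's EPI up to order five}\label{s5}

Let $X$ be any log-concave vector in $\R^n$, and write $N=N(X+Z_t)$. In this section only, we divide by $n$ all the functionals of Section \ref{s3}, including $F_k$ and $\langle\cdot,\cdot\rangle$, and we put $\tau(B)=\frac1n\E\tr B$. The identities \eqref{F}--\eqref{PHP} keep their form, and de Bruijn's identity becomes $N'=NF_0$.

Fix $t>0$. After replacing $X$ by $aX$ and $t$ by $a^2t$, we may assume that $F_0=\tau(H)=1$ at this time. Put
\[
Y=H-\Id,\qquad \nu_j=\tau(H^jY^2)\ge0,\qquad v=\nu_0=\tau(HY)=F_1-1 .
\]
The Cauchy--Schwarz inequality gives $\tau(HB)^2\le\tau(HB^2)$ for symmetric $B$. Taking $B=Y$ and $B=HY$, we obtain
\begin{equation}\label{cs}
\nu_1\ge v^2,\qquad\nu_3\ge(v+\nu_1)^2 .
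\end{equation}
Differentiate $N'=NF_0$ repeatedly, using $F_k'=-F_{k+1}$, and then substitute $F_0=1$ and $F_1=1+v$. The result is
\begin{align*}
-N''/N&=v,\\
N'''/N&=F_2-2-3v,\\
-N^{(4)}/N&=F_3-4F_2+2-3v^2,\\
N^{(5)}/N&=F_4-5F_3+6-10v(F_2-2)+15v^2 .
\end{align*}
Since $\lambda^3-1=3(\lambda-1)+(\lambda-1)^2(\lambda+2)$, we have
\begin{equation}\label{F2}
F_2-2=T_0+4v+2\nu_1 .
\end{equation}
In particular $N'''/N\ge v$, which recovers the third-order result of \cite{Tos}.

At the next two orders, $F_2$ and $F_3$ enter with an unfavorable sign, so that separate lower bounds on the $F_k$ are not enough. For order four we use
\[
6\lambda^4-8\lambda^3+2=(\lambda-1)^2(2+4\lambda+6\lambda^2).
\]
By \eqref{F} and \eqref{PW},
\begin{align*}
-N^{(4)}/N&=Q_0+12T_1-4T_0+2v+4\nu_1+6\nu_2-3v^2,\\
\|P+Y^2\|^2&=Q_0+5T_1-4T_0+v-2\nu_1+\nu_2 .
\end{align*}
Subtracting and using \eqref{cs}, we get
\[
-N^{(4)}/N=\|P+Y^2\|^2+7T_1+v+5\nu_2+(6\nu_1-3v^2)\ge v .
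\]

For order five we use \eqref{F}, \eqref{F2} and
\[
4\lambda^5-5\lambda^4+1=(\lambda-1)^2(1+2\lambda+3\lambda^2+4\lambda^3),
\]
which give
\begin{align*}
N^{(5)}/N={}&R_0+20Q_1+30S-5Q_0+60T_2+60T_{11}-60T_1-10vT_0\\
&+6v+12\nu_1+18\nu_2+24\nu_3-25v^2-20v\nu_1 .
\end{align*}
Consider the three nonnegative quantities
\[
A_1=\|W+2\Lambda T-3T\|^2,\qquad A_2=\tau\big(H(P+Y-v\,\Id)^2\big),\qquad A_3=\|P+2Y^2\|^2 .
\]
By \eqref{PW}, \eqref{Lam} and \eqref{PHP},
\begin{align*}
A_1&=R_0+13Q_1+12S-6Q_0+12T_2+24T_{11}-36T_1+9T_0,\\
A_2&=Q_1+3S+T_{11}+4T_1-2T_0-2vT_0+\nu_1-v^2,\\
A_3&=Q_0+9T_1-8T_0+4v-8\nu_1+4\nu_2 .
\end{align*}
Consequently
\begin{equation}\label{five}
\begin{aligned}
N^{(5)}/N={}&A_1+6A_2+A_3+Q_1+2vT_0+2v+14\nu_1+14\nu_2\\
&+\big(48T_2+30T_{11}-57T_1+11T_0\big)+\big(24\nu_3-19v^2-20v\nu_1\big).
\end{aligned}
\end{equation}
The last bracket is nonnegative by \eqref{cs}. For the other one, choose at each point an orthonormal basis of eigenvectors of $H$, with eigenvalues $\lambda_i$, and set $\mu_{ij}=(\lambda_i+\lambda_j)/2$. That bracket equals
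\[
\frac1n\,\E\sum_{i,j,k}\Big(78\mu_{ij}^2-57\mu_{ij}+11+\frac92(\lambda_i-\lambda_j)^2\Big)T_{ijk}^2 .
\]
It is nonnegative because $57^2=3249<3432=4\cdot78\cdot11$. Thus \eqref{five} gives $N^{(5)}/N\ge2v$.

If one of the derivatives of order two to five vanishes, then $v=0$ and $H\equiv\Id$. In that case $X$ is Gaussian with covariance proportional to the identity. Conversely, for such $X$ the function $N$ is affine. Undoing the scaling, we arrive at the next theorem.

\begin{thm}\label{t3}
Let $X$ have a log-concave density in $\R^n$, $n\ge1$. Then the derivatives of $N(X+Z_t)$ alternate in sign up to order five. More precisely, for $t>0$ and $k=3,4,5$,
\[
(-1)^{k-1}\frac{d^k}{dt^k}N(X+Z_t)\ \ge\ -\Big(\frac{I(X+Z_t)}n\Big)^{k-2}\frac{d^2}{dt^2}N(X+Z_t)\ \ge\ 0 .
\]
The left-hand side vanishes if and only if $X$ is Gaussian with covariance proportional to the identity.
\end{thm}

\section{Isoperimetric inequalities and counterexamples}\label{s6}

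Among the isoperimetric inequalities of \cite{Tos} is $F_0F_2\ge2F_1^2$, an equivalent form of \eqref{tos}. Its constant is that of the standard Gaussian, in every dimension. At the next order the Gaussian constant is $3/2$, and \eqref{32} shows that it is the right one on the line. In $\R^n$, the identities \eqref{F} and \eqref{PW} give, for all $c\in\R$,
\[
F_3-2cF_2+c^2F_1=\|P+2H^2-cH\|^2+3T_1+2m_4\ge0 .
\]
Hence every log-concave density satisfies
\begin{equation}\label{logc}
F_1F_3\ge F_2^2 .
\end{equation}
We shall see that the constant $1$ cannot be improved uniformly in the dimension.

It is convenient to work at $t=0$. Suppose that $X$ has density $e^{-V}$, where
\begin{equation}\label{class}
V(x)=\tfrac\delta2|x|^2+U(x),\qquad\delta>0,
\end{equation}
is convex, and $U$ has bounded derivatives of every positive order. Define $F_k(X)$ by \eqref{F}. Up to a constant, the potential of $X+Z_t$ is
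\[
\frac{\delta|x|^2}{2(1+\delta t)}-\log\int_{\R^n}\exp\Big\{-U\Big(\frac x{1+\delta t}+\sqrt{\frac t{1+\delta t}}\,z\Big)\Big\}e^{-|z|^2/2}\,dz .
\]
Its derivatives of each order $\ge2$ are bounded uniformly in $t$, and converge pointwise to those of $V$ as $t\to0$. The densities converge in $L^1$. Thus $F_k(X+Z_t)\to F_k(X)$ for $k\le4$, and strict inequalities at $t=0$ persist for small $t>0$.

Assume that, for some $\lambda>0$,
\begin{equation}\label{hyp}
F_1F_3\ge\lambda F_2^2\quad\text{for all potentials \eqref{class}, in all dimensions.}
\end{equation}
We prove that $\lambda\le1$ by testing \eqref{hyp} on a random potential. The model is of perceptron type, and we analyze it by removing one term, as in the cavity method \cite{Tal}.

\medskip\noindent\emph{The construction.}
Fix a nonzero function $g\ge0$ in $C_c^\infty((0,\infty))$. Let $G''=g$, with $G=0$ on $(-\infty,0]$, and write
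\[
[u]=\int_0^\infty u(r)\,e^{-r-G(r)}\,dr .
\]
For large $b$, put
\[
\alpha=\lceil b^{-2}e^{b^2/2}\rceil,\qquad \varphi(s)=G\big(b(|s|-b)\big).
\]
The function $\varphi$ is smooth, even, convex and nonnegative, and it vanishes on $[-b,b]$. Let $\theta_1,\dots,\theta_{\alpha n}$ be independent and uniform on the unit sphere of $\R^n$, and let
\[
V(x)=\frac{|x|^2}2+\sum_{j=1}^{\alpha n}\varphi(s_j)+\text{const},\qquad s_j=\theta_j\cdot x .
\]
This potential is of the form \eqref{class}. Its Hessian is
\[
H=\Id+M,\qquad M=\sum_j\varphi''(s_j)\,\theta_j\theta_j^T .
\]
Let $\EE$ be the expectation over the $\theta_j$ and over $x$ with density $e^{-V}$, and put $a_k=\frac1n\EE\tr M^k$. Let $\EE'$ be the corresponding expectation when the term $j=1$ is omitted from the density of $x$. Under $\EE'$, the vector $\theta_1$ is independent of $x,\theta_2,\theta_3,\dots$

In both cases, the law of $x$ given the $\theta_j$ is even, and its potential has Hessian $\succeq\Id$. Its covariance is therefore $\preceq\Id$ \cite{BL}, and it gives mass at most $e^{-\eta^2/2}$ to $\{|x|\ge\sqrt n+\eta\}$ for $\eta>0$ \cite[Chapter 5]{BGL}. By the covariance bound and Chebyshev's inequality, the conditional mean of $e^{-\varphi(s_1)}$ under $\EE'$, given all the $\theta_j$, lies in $[1-b^{-2},1]$. Hence every nonnegative random variable $\Phi$ satisfies
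\begin{equation}\label{cav}
\EE'[\Phi e^{-\varphi(s_1)}]\le\EE\Phi\le(1-b^{-2})^{-1}\,\EE'[\Phi e^{-\varphi(s_1)}].
\end{equation}
Set $\rho=|x|^2/n$ and $\mathcal G=\{\rho\le1+b^{-2}\}$. For fixed $b$, the complement of $\mathcal G$ has exponentially small probability in $n$ under both laws. Its contribution to the mean of a variable bounded by a polynomial in $n$ therefore tends to zero.

We call an error \emph{negligible} if it tends to zero as $n\to\infty$ with $b$ fixed. Only finitely many such errors occur. We choose $n=n(b)$ so large that they are all below $b^{-10}$, and then let $b\to\infty$. The symbol $o(1)$ refers to this limit, and constants $C$ depend only on $g$.

\medskip\noindent\emph{The law of one projection.}
Under $\EE'$, given $x,\theta_2,\theta_3,\dots$, the density of $s_1$ is
\[
c_n\,\rho^{-1/2}\Big(1-\frac{s^2}{n\rho}\Big)_+^{(n-3)/2},\qquad c_n\to(2\pi)^{-1/2}.
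\]
It converges to $\gamma_\rho(s)=(2\pi\rho)^{-1/2}e^{-s^2/2\rho}$ uniformly in $\rho>0$ and $|s|\ge b$, and the convergence remains uniform after division by $\rho$. This is because $y^j(1-y^2/n)_+^{(n-3)/2}\to y^je^{-y^2/2}$ uniformly on $[0,\infty)$ for $j=1,3$.

Let $r_1=b(|s_1|-b)$, and let $u\ge0$ be continuous and supported in the support of $g$. Up to a negligible error, uniform in $x$,
\begin{equation}\label{one}
\alpha b^4\,\EE'[u(r_1)\mid x]=\omega(\rho)\int_0^\infty u(r)\exp\Big\{-\frac1\rho\Big(r+\frac{r^2}{2b^2}\Big)\Big\}dr,
\end{equation}
where
\[
\omega(\rho)=2\alpha b^3\gamma_\rho(b)\asymp b\,\rho^{-1/2}\exp\Big\{\frac{b^2}2\Big(1-\frac1\rho\Big)\Big\}.
\]
Both $\omega(\rho)$ and $\omega(\rho)/\rho$ increase on $(0,2]$. So both are at most $Cb$ on $\mathcal G$, and $\omega(\rho)\le Cbe^{-b/2}$ for $\rho\le1-1/b$. For the remaining values of $\rho$ allowed by $\mathcal G$, the exponential in \eqref{one} tends to $e^{-r}$ uniformly on the support of $g$. Applying \eqref{one} to $ue^{-G}$ and using \eqref{cav}, we obtain
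\begin{equation}\label{law}
\alpha b^4\,\EE u(r_1)=\Omega\,\big([u]+o(1)\big)+o(1),\qquad\Omega=\EE'[\omega(\rho)\mathbf 1_{\mathcal G}].
\end{equation}
In particular,
\begin{equation}\label{a1}
a_1=\alpha b^2\,\EE g(r_1)\le C(\Omega+1)\,b^{-2}.
\end{equation}

We claim that $\Omega\to\infty$. Integration by parts and the Cauchy--Schwarz inequality give
\[
n^2=(\EE[x\cdot\nabla V])^2\le\EE|x|^2\;\EE|\nabla V|^2=n^2\,(1+a_1)\,\EE\rho,
\]
so that $\EE\rho\ge1-a_1$. Suppose that $\Omega$ stays bounded along a sequence $b\to\infty$. By concentration, $\EE(\rho-1-b^{-2})_+$ is negligible. Hence \eqref{a1} gives $\EE(1+b^{-2}-\rho)_+\le C_1b^{-2}$ for some constant $C_1$. By Markov's inequality and \eqref{cav}, the event
\[
1-2C_1b^{-2}\le\rho\le1+b^{-2}
\]
then has probability at least $1/4$ under $\EE'$, for large $b$. On this event $\omega(\rho)$ is at least a fixed positive multiple of $b$. This contradicts the boundedness of $\Omega$ and proves the claim.

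\medskip\noindent\emph{The moments of the Hessian.}
Write $M=B+d\,\theta_1\theta_1^T$, where $d=\varphi''(s_1)=b^2g(r_1)$, and put $\beta_k=\theta_1\cdot B^k\theta_1$. Under $\EE'$, condition on $x$, $s_1$ and $\theta_2,\theta_3,\dots$ Then $B$ is fixed, and $\theta_1$ is the sum of $s_1x/|x|^2$ and a vector uniform on a sphere of radius at most one in $x^\perp$. Since $B\succeq0$, the conditional mean of $\beta_k$ is at most
\[
\Big(\frac{s_1^2}{\rho}+2\Big)\frac{\tr B^k}n .
\]
We have $s_1^2\le2b^2$ whenever $d\ne0$. By \eqref{one} and the bound on $\omega(\rho)/\rho$,
\[
\alpha\,\EE'\big[d\,(s_1^2/\rho+2)\mid x\big]\le Cb\qquad\text{on }\mathcal G .
\]
Also $\EE'[s_1^2\mid x]=\rho$, so that $\EE'[e^{-\varphi(s_1)}\mid x]\ge1/2$ on $\mathcal G$. By \eqref{cav} this gives $\EE'[\mathbf 1_{\mathcal G}\tr B^k]\le2\,\EE\tr B^k\le2na_k$. Combining these bounds with \eqref{cav} once more, we get
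\begin{equation}\label{cross}
\alpha\,\EE[d\,\beta_k]\le Cb\,a_k+o(1),\qquad k=1,3 .
\end{equation}

By exchangeability, $a_k=\alpha\,\EE[d\;\theta_1\cdot M^{k-1}\theta_1]$. For $k=2$, the estimates \eqref{law}, \eqref{a1} and \eqref{cross} give
\[
a_2=\alpha\,\EE[d^2+d\beta_1]\le\Omega\,\big([g^2]+o(1)\big).
\]
For $k=4$, Jensen's inequality gives $\beta_j\le\beta_3^{j/3}$ for $j=1,2$, and so
\[
\theta_1\cdot M^3\theta_1=d^3+3d^2\beta_1+d(2\beta_2+\beta_1^2)+\beta_3\le(d+\beta_3^{1/3})^3\le4(d^3+\beta_3).
\]
As $a_3\le a_4^{3/4}$, it follows that
\[
a_4\le4b^4\Omega\,\big([g^4]+o(1)\big)+Cb\,a_4^{3/4}.
\]
By Young's inequality the last term is at most $a_4/2+Cb^4$, and $b^4=o(b^4\Omega)$. Using $H=\Id+M$ and $\tr H^4\le8(n+\tr M^4)$, we conclude that
\begin{equation}\label{mom}
\frac{\EE m_2}n\le\Omega\,\big([g^2]+o(1)\big),\qquad
\frac{\EE m_4}n\le64\,b^4\Omega\,\big([g^4]+o(1)\big).
\end{equation}

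\medskip\noindent\emph{The higher derivatives.}
For $l=3,4$,
\[
|\nabla^lV|^2=\sum_{i,j}\varphi^{(l)}(s_i)\,\varphi^{(l)}(s_j)\,(\theta_i\cdot\theta_j)^l .
\]
The function $\varphi^{(l)}$ is bounded and $\EE|\theta_1\cdot\theta_2|^l=O(n^{-l/2})$. After division by $n$, the total contribution of the terms $i\ne j$ is therefore negligible. So \eqref{law} yields
\begin{equation}\label{der}
\frac{\EE T_0}n=b^2\Omega\,\big([g'^2]+o(1)\big),\qquad
\frac{\EE Q_0}n=b^4\Omega\,\big([g''^2]+o(1)\big).
\end{equation}
For $0<\varepsilon\le1$, the identities \eqref{PW} give
\[
4T_1=2\langle P,H^2\rangle\le\varepsilon(Q_0+T_1)+m_4/\varepsilon .
\]
Hence $F_3\le(1+4\varepsilon)Q_0+10\,m_4/\varepsilon$, while $F_2\ge T_0$.

Now \eqref{hyp} and the Cauchy--Schwarz inequality imply $\EE F_1\,\EE F_3\ge\lambda(\EE F_2)^2$. Insert \eqref{mom} and \eqref{der}, divide by $n^2b^4\Omega^2$, and let $b\to\infty$. This gives
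\[
\lambda\,[g'^2]^2\le[g^2]\,\Big((1+4\varepsilon)[g''^2]+\frac{640}\varepsilon[g^4]\Big).
\]
Take $g=\varepsilon g_0$, divide by $\varepsilon^4$, and let $\varepsilon\to0$, to obtain
\[
\lambda\Big(\int_0^\infty g_0'^2e^{-r}dr\Big)^2\le\int_0^\infty g_0^2e^{-r}dr\,\int_0^\infty g_0''^2e^{-r}dr .
\]
Finally, choose $g_0(r)=e^{r/2}\chi(r/\ell)$, where $0\le\chi\in C_c^\infty((0,1))$ and $\int\chi^2=1$. As $\ell\to\infty$, the three integrals are asymptotic to $\ell/4$, $\ell$ and $\ell/16$ respectively. Hence $\lambda\le1$.

For $\gamma>0$, the function $F_1^{-\gamma}$ is concave exactly when $F_1F_3\ge(1+\gamma)F_2^2$. Together with \eqref{logc}, this proves the following.

\begin{thm}\label{t4}
If $X$ has a log-concave density in $\R^n$, then $F_1=-\frac d{dt}I(X+Z_t)$ is log-convex in $t>0$, that is, $F_1F_3\ge F_2^2$. The constant $1$ is the best one valid in all dimensions: for every $\gamma>0$ there are a dimension $n$ and a log-concave density in $\R^n$, with potential of the form \eqref{class}, such that $F_1F_3<(1+\gamma)F_2^2$ for all small $t\ge0$. For this density, $F_1^{-\gamma}$ is not concave.
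\end{thm}

We now return to $1/I$ by adjoining Gaussian coordinates, a device also used in \cite{ZFGW1,ZFGW2}. Theorem \ref{t4} provides a vector $X_0$ with $F_1F_3<\frac32F_2^2$ at $t=0$. Thus $\Psi_c(X_0)<0$ for $c=F_2(X_0)/(2F_1(X_0))$. Let $X=(X_0,X_1)$, where $X_1$ is an independent Gaussian vector in $\R^m$ with covariance $c^{-1}\Id$. Since $F_k(X_1)=m\,k!\,c^{k+1}$, the ratio $c_m=F_1(X)/F_0(X)$ equals $c+O(1/m)$, and
\[
\Psi_{c_m}(X)=\Psi_{c_m}(X_0)+6m\,c^2(c-c_m)^2\longrightarrow\Psi_c(X_0)<0 .
\]
By \eqref{psi}, inequality \eqref{third} fails at small times for every large $m$.

For the fourth derivative, an oscillation under a wide Gaussian envelope suffices (compare again \cite{ZFGW1,ZFGW2}). Let $X_0$ be the real random variable whose potential is $\frac\delta2x^2-\frac\delta4\cos2x$, up to a constant. Then $V''=\delta(1+\cos2x)\ge0$. The density of $X_0$ is $1+O(\delta)$ times a Gaussian density of variance $1/\delta$, so the means of $\sin^22X_0$ and $\cos^22X_0$ tend to $1/2$ as $\delta\to0$. By \eqref{F}, $F_0(X_0)=O(\delta)$, $F_1(X_0)=O(\delta^2)$, and
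\[
F_2(X_0)\sim2\delta^2,\qquad F_3(X_0)\sim8\delta^2,\qquad F_4(X_0)\sim32\delta^2 .
\]
Let $X=(X_0,X_1)$, with $X_1$ an independent standard Gaussian vector in $\R^m$, $m\ge1$, and put $I_0(t)=I(X_0+Z_t)$. Then $I(X+Z_t)=m/(1+t)+I_0(t)$. At the level of Taylor coefficients of order at most four at $t=0^+$,
\[
\frac1{I(X+Z_t)}=\frac{1+t}m-\frac{(1+t)^2I_0(t)}{m^2}+\frac{(1+t)^3I_0(t)^2}{m^3}+O(\delta^3).
\]
The fourth derivative of the third term is $O(\delta^3)$, since at least one derivative must fall on $I_0^2$. Hence
\[
\frac{d^4}{dt^4}\,\frac1{I(X+Z_t)}\bigg|_{t=0^+}
=-\frac{(F_4-8F_3+12F_2)(X_0)}{m^2}+O(\delta^3)=\frac{8\delta^2}{m^2}+o(\delta^2),
\]
which is positive for small $\delta$. The two examples give our last result.

\begin{thm}\label{t5}
There is an integer $n_0$ such that, for every $n\ge n_0$, some $X$ with a smooth log-concave density in $\R^n$ satisfies
\[
\frac{d^3}{dt^3}\,\frac1{I(X+Z_t)}<0\qquad\text{for all small }t>0 .
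\]
For every $n\ge2$, some $X$ with a smooth log-concave density in $\R^n$ satisfies
\[
\frac{d^4}{dt^4}\,\frac1{I(X+Z_t)}>0\qquad\text{for all small }t>0 .
\]
\end{thm}

\section{Conclusions}

For log-concave densities, the concavity of $1/I$ along the heat flow is a consequence of the matrix concavity of the inverse Fisher information in the covariance of the noise. At higher orders, the analogy between $1/I$ and the entropy power breaks down. The derivatives of the entropy power alternate in sign up to order five in every dimension. Those of $1/I$ alternate up to order three on the line, but in general only up to order two in high dimension.

Three questions are not settled here. Our argument gives no explicit value of $n_0$. We do not know the sign of the fourth derivative of $1/I$ for log-concave densities on the line. Finally, by \cite{GS,Wan1}, inequality \eqref{EP} fails at some order for some log-concave density. Theorem \ref{t3} shows that the first such order is at least six, but does not determine it.

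\end{document}
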